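# Competitive Influence Maximization in Nearly Linear Time and Linear Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** A company entering a market wants the $k$ seed users who spread its product furthest against a competitor whose seeds are known. For the General Competitive Independent Cascade (GCIC) model, Lin and Lui gave a $(1-1/e-\epsilon)$-approximation that succeeds with probability $1-n^{-\ell}$ in expected time $O(c(k+\ell)(m+n)\log n/\epsilon^2)$. The factor $c$ is $O(1)$, $O(k)$ and $O(kn)$ for the Campaign-Oblivious, Distance-based and Wave propagation models. We remove both $c$ and $k$: in all three models, we obtain the same guarantee in $O(\ell(m+n)\log n/\epsilon^2)$ expected time and $O(m+n)$ space. These bounds extend to every GCIC model, including those whose tie-breaking rule has no coverage representation, at the price of $\tilde O(\ell n/\epsilon^2)$ black-box evaluations of the rule. We show that $\Omega(n)$ evaluations are necessary. The main tool is a selection procedure that reads each sample once, discards it, and keeps only one weight per node.

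## I. Introduction

Viral marketing relies on a few early adopters to carry a product through a social network. Kempe et al. [3] posed the choice of these *seeds* as an optimization problem and showed that the greedy algorithm achieves the ratio $1-1/e-\epsilon$ under the Independent Cascade (IC) model. On a network with $n$ nodes and $m$ edges, reverse sampling [4], [5] attains this ratio for $k$ seeds in time $\tilde O(k(m+n)/\epsilon^2)$. In 2026, Seddighin [8] and Zhang [9] obtained nearly linear bounds without the factor $k$.

Less is known when two products compete. In the *Competitive Influence Maximization (CIM)* problem, the opponent's seeds are given, and each user follows one of the seeds that reach it first. The GCIC model of Lin and Lui [1] allows any monotone submodular rule for breaking ties. Their algorithm TCIM runs in expected time $O(c(k+\ell)(m+n)\log n/\epsilon^2)$, where $c$ is the cost of keeping marginal gains up to date on a stored collection of samples.

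Ties are the source of this cost. A single source sample is either covered or uncovered, so it is updated once. A competitive sample has a fractional score, which may change at each of the $k$ greedy steps. For the Wave propagation model, the resulting bound is quadratic in the size of a sparse network even when $k=1$. The algorithms of [8], [9] solve maximum coverage problems and do not address fractional scores.

**Contributions.** Our results are as follows.

- We give the *Single-pass Competitive Influence Maximization (SCIM)* algorithm. For every GCIC model, it achieves the ratio $1-(1-1/k)^k-\epsilon>1-1/e-\epsilon$ with probability at least $1-n^{-\ell}$. In expectation it uses
$$O\big(m+\ell(\bar m+n)\log n/\epsilon^2\big)\text{ time}\quad\text{and}\quad O\big(\ell n\log n\,\log(2+\bar m/n)/\epsilon^2\big)\text{ score evaluations},$$
where $\bar m\le m$ is the sum of the edge probabilities (Theorem 2).
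- SCIM holds one sample at a time. Its space is $O(m+n)$ for all $k$, $\ell$ and $\epsilon$.
- For the three models analyzed in [1], and for a model that has no coverage representation, no score evaluations are needed and the time bound above is the entire cost (Theorem 3). For constant $\ell$, this improves the three bounds of [1] by factors $k$, $k^2$ and $k^2n$.
- For small constant $\epsilon$ and constant $\ell$, the number of evaluations in the general case is optimal up to logarithmic factors (Theorem 4).

Section II reviews earlier work, and Section III states the problem. Section IV develops SCIM, and Section V applies it to specific models. Section VI compares it with earlier algorithms and proves the lower bound. Section VII concludes.

## II. Background and Related Work

**Single Source Influence Maximization.** Borgs et al. [4] reduced the problem to maximum coverage on reverse reachable (RR) sets. TIM [5] and IMM [6] implement this reduction in $O((k+\ell)(m+n)\log n/\epsilon^2)$ expected time. Guo et al. [7] accelerated the searches by subset sampling. They also stopped searches at a *sentinel set* of seeds whose influence has been validated.

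Seddighin [8] obtained time $\tilde O_\epsilon(m+n)$. Independently, Zhang [9] obtained expected time $O((m+n)\epsilon^{-3}[\ln(en/k)+k^{-1}\ln(4/\delta)])$ for failure probability $\delta$, by spending $O(\epsilon k)$ seeds on random sentinels drawn in proportion to their search costs. Both algorithms store collections of RR sets. We use Zhang's random sentinels, and our Lemma 2 is a version of his search-cost bound that also controls fractional gains. We combine them with a validated prefix in the spirit of [7].

Spaeh et al. [10] treat general submodular diffusion models through black-box samples. Their sample bound involves $k^2$ and a variance parameter, and each sample is evaluated at up to $n$ sets.

**Competitive Influence Maximization.** The follower's problem was studied by Bharathi et al. [12] and by Carnes et al. [11], who introduced the Distance-based and Wave propagation models. The Campaign-Oblivious model is due to Budak et al. [13]. Lin and Lui [1] unified the last three models, and we use their samples and scores. Their journal paper [2] considers a competitor whose seeds are known only probabilistically; we work in the setting of [1].

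Representing proportional tie-breaking by random orders of in-neighbors is a known device [14], which Lu et al. [15] used together with RR sets in their comparative model. Lemma 6 builds on it.

**Learning Methods for Submodular Maximization.** Our selection procedure uses multiplicative weights [16]. Streeter and Golovin [17] run a separate experts algorithm for each greedy step, and Gupta et al. [18] make greedy choices by exponential weighting. Non-oblivious potentials [19] let a single learner reach the ratio $1-1/e$ [20], [22], and our round-dependent step sizes play a similar role.

Stochastic gradient methods [21], [22] also read each sample once. They optimize a continuous relaxation, with an additive error governed by gradient norms. We need a relative error, with high probability, from $\tilde O(kn/(\epsilon^2OPT))$ samples. The supermartingale that provides this resembles those used for Gibbs posteriors [23].

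## III. Competitive Influence Maximization Problem

### A. The GCIC Model

We recall the model of [1]. Let $G=(V,E)$ be a directed graph with $n\ge2$ nodes and $m$ edges. As in the analysis of [1], edges have unit length. Each edge $uv$ is *active* independently with probability $p_{uv}$. Let $g$ be the graph of active edges and $d_g$ its distance function.

Source $A$ has a known seed set $S_A$. Source $B$ chooses a set $S\subseteq U:=V\setminus S_A$. A node reachable in $g$ from $S_A\cup S$ adopts the source of one of its nearest seeds. A specific model supplies the tie-breaking rule, which may be randomized. As in [1], for fixed $g$, the probability that a given node adopts $B$ is monotone and submodular in $S$. Let $\sigma(S|S_A)$ be the expected number of nodes that adopt $B$.

### B. Problem Definition

**Definition 1 (CIM).** Given a GCIC model, $G$, $S_A$ and $1\le k\le|U|$, find a set $S\subseteq U$ of $k$ nodes that maximizes $\sigma(S|S_A)$. The maximum is denoted by $OPT$.

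Throughout, $0<\epsilon<1$ and $\ell\ge1$. We count time and words of space on a real RAM with uniform random numbers, floor, exponential and logarithm. Put
$$\bar d_v=\sum_u p_{uv},\qquad \bar m=\sum_v\bar d_v,\qquad N=\bar m+n,\qquad b=\lceil N/n\rceil .$$

We use the subset sampling theorem of Bringmann and Panagiotou [24]. Given probabilities $p_1,\dots,p_d$, after $O(d)$ preprocessing one can draw a set containing each $i$ independently with probability $p_i$, in expected time $O(1+\sum_ip_i)$. Hence, after $O(m+n)$ preprocessing, the active edges into $v$ can be drawn in expected time $O(1+\bar d_v)$.

## IV. A Single-Pass Framework for the CIM Problem

### A. Basic definitions and high level idea

**Definition 2 (RAPG and score [1]).** Draw $g$ and a uniform root $r\in V$, and let $D=d_g(S_A,r)\le\infty$. The *level* of a node $u$ is $d_g(u,r)$. The *Reverse Accessible Pointed Graph* $R=(V_R,E_R)$ consists of the nodes of finite level at most $D$, together with their shortest paths to $r$. The *score* $f_R(S)$ is the probability that $r$ adopts $B$, given $g$, when $B$ seeds $S$. It is determined by $R$ and $S\cap V_R$.

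We split $V_R\cap U$ into the *interior* $I_R$, of level less than $D$, and the *frontier* $F_R$, of level exactly $D$. The frontier is empty if $D=\infty$. The function $f_R:2^U\to[0,1]$ is monotone and submodular, and
$$f_R(\emptyset)=0,\qquad f_R(S)=1\ \text{ if }S\cap I_R\ne\emptyset. \tag{1}$$

Let $\mu(S)=\mathbb E f_R(S)=\sigma(S|S_A)/n$ and $\mu_t=\max_{|S|\le t}\mu(S)$, so that $OPT=n\mu_k$. Write $f_R(v|S)=f_R(S\cup\{v\})-f_R(S)$, and define $\mu(v|S)$ likewise. Every seed of $B$ adopts $B$, and $\mu$ is subadditive. Thus, for $1\le t\le k$,
$$t/n\le\mu_t\le2\mu_{\lceil t/2\rceil}. \tag{2}$$

A *score evaluation* is a call to a subroutine that returns $f_R(X)$, with $R$ and $X$ passed by reference. This is our only access to a general model, and we count these calls separately from time and space. To bound time and evaluations together, define the *work* of a computation as
$$\frac{\text{time}}{N}+\frac{\text{number of score evaluations}}{n\log_2(2b)} .$$
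Set $\delta=n^{-\ell-1}/7$ and $L=\ln(n/\delta)=O(\ell\log n)$. Our goal is expected work $O(L/\epsilon^2)$.

SCIM has two phases.

1. *Parameter estimation and refinement.* We estimate $\mu_k$ within a constant factor. We then find initial seeds that make sampling cheap and that gain enough influence to justify their share of the budget.
2. *Node selection.* We add the remaining seeds one at a time. Each sample is compared only with the seed set that is current when it is drawn.

The first phase calls the selection procedure at constant accuracy, so we describe selection first. Every call to a procedure uses fresh randomness.

### B. Node Selection

**Generation of samples.** Algorithm 1 returns a bit $\chi$ that estimates $\mu(S)$ and a set $P$ that estimates all marginal gains.

> **Algorithm 1: Sample$(S)$**
> 1. Choose a uniform root $r$ and search backwards from it, level by level. To *expand* a node, draw its active incoming edges. Before starting a level, end the search if that level is empty or meets $S_A$.
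> 2. During the search, if the node about to be expanded is in $S$, return $(1,\emptyset)$.
> 3. Otherwise the search has built $R$. Draw $\lambda$ uniformly from $(0,1)$. Return $\chi=\mathbf 1[f_R(S)>\lambda]$ and $P=\{v\in U:f_R(v|S)>\lambda\}$.

Fix the root and, for every node, the ordered list of its active incoming edges. Without Line 2, the search would expand exactly $I_R$, in an order that does not depend on $S$. With Line 2, it expands the part of this order that strictly precedes the first node of $S$. Hence the probability $\xi(v|S)$ that $v$ is expanded is nonincreasing in $S$.

For $v\in U$, let $w_v=\bar d_v+b$. Then $\sum_{v\in U}w_v\le2N$. Let $\pi$ be the distribution on $U$ proportional to $w$, and define
$$\rho(S)=\frac1n+\sum_{v\in U}\pi(v)\big(\xi(v|S)+\mu(v|S)\big).$$
By monotonicity and submodularity of $\mu$, the function $\rho$ is also nonincreasing in $S$.

**Lemma 1.** *The output of Sample$(S)$ satisfies $\mathbb E\chi=\mu(S)$, $P\cap S=\emptyset$, and $\Pr[v\in P]=\mu(v|S)$ for every $v\in U$. It can be computed with expected work $O(\rho(S))$ in $O(m+n)$ space.*

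*Proof.* If Line 2 returns, then $f_R(S)=1$ by (1), and all marginal gains vanish. So in either case, conditional on $R$, the bit has mean $f_R(S)$ and $v\in P$ with probability $f_R(v|S)$. This proves the first claim.

Let $\Lambda=\sum_vw_v(\xi(v|S)+\mu(v|S))\le2N\rho(S)$. The decision to expand a node is made before its edges are drawn. Therefore the search takes expected time $O(1+\Lambda)$, including the clearing of its marks, and it reveals at most $\Lambda$ edges in expectation.

In Line 3, one evaluation gives $f_R(S)$. This determines $P\cap I_R$, since every interior node has gain $1-f_R(S)$.

To find $P\cap F_R$, list $F_R$ in an array and cut it into $\lceil|F_R|/b\rceil$ blocks of at most $b$ nodes. Call a block $X$ *positive* if $f_R(S\cup X)-f_R(S)>\lambda$, which one evaluation decides. A block that is not positive contains no node of $P$, by monotonicity. We report positive singletons, and we halve larger positive blocks and test both halves.

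Given $R$, a block $X$ is positive with probability at most $\sum_{v\in X}f_R(v|S)$, by submodularity. Blocks at the same depth are disjoint, and halving occurs at no more than $\lceil\log_2b\rceil$ depths. So, given a completed search, the expected number of evaluations is at most
$$2+|F_R|/b+2\lceil\log_2b\rceil\sum_{v\in F_R}f_R(v|S).$$

Each frontier node of a completed search is the tail of a revealed edge. Also $\sum_v\mu(v|S)\le\Lambda/b$, because $w_v\ge b$. The overall expectation is therefore at most $2+(1+2\lceil\log_2b\rceil)\Lambda/b$. Since $b\ge N/n$ and $n\rho(S)\ge1$, this is $O(n\log(2b)\rho(S))$. The expected time is $O(1+\Lambda)=O(N\rho(S))$. ∎

**Random sentinels.** A few random seeds make $\rho$ small.

**Lemma 2.** *Let $1\le t\le k$, and let $Q$ be the set of nodes obtained in $t-1$ independent draws from $\pi$. Then $\mathbb E\rho(Q)\le3\mu_t/t$.*

*Proof.* Draw $u_1,\dots,u_t$ independently from $\pi$. Let $T=\{u_1,\dots,u_t\}$ and $Q_i=\{u_j:j\ne i\}$.

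Fix a root and the edge lists. Sample$(Q_i)$ expands $u_i$ only if $u_i$ is interior and strictly precedes every other interior draw. This holds for at most one $i$, and only when $T\cap I_R\neq\emptyset$. By (1), $\sum_i\xi(u_i|Q_i)\le\mu(T)\le\mu_t$. Moreover,
$$\sum_i\mu(u_i|Q_i)\le\sum_i\mu(u_i|\{u_1,\dots,u_{i-1}\})=\mu(T)\le\mu_t .$$
By symmetry among the draws, $\mathbb E\rho(Q)\le1/n+2\mu_t/t$. Now apply (2). ∎

**The weight vector.** Algorithm 2 adds $s$ nodes to a set $S_0$ and competes with the best set of $t$ nodes. We require $1\le t\le k$, $0\le s\le t$, $|S_0|+s\le k$, $\gamma>0$ and $0<\eta<1$, and we take $0^0=1$.

> **Algorithm 2: Select$(S_0,t,s,\gamma,\eta)$**
> 1. Set $q=1-1/t$, $\theta=\lceil2L/(\eta^2\gamma)\rceil$, and $W(v)=1$ for all $v\in U$.
> 2. For $j=1,\dots,s$, with $a_j=q^{s-j}$:
>    - (a) Repeat $\theta$ times: obtain $P$ from Sample$(S_{j-1})$, multiply $W(v)$ by $1+\eta a_j$ for each $v\in P$, and discard the sample.
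>    - (b) Draw $v_j\in U\setminus S_{j-1}$ with probability proportional to $W$. Set $S_j=S_{j-1}\cup\{v_j\}$.
> 3. Return $S_s$.

The weights are never reset or corrected, so they reflect gains relative to outdated seed sets. A single choice may therefore be poor. We control a weighted sum of all the true gains, by bounding the same weights from above and from below.

**The approximation guarantee.**

**Theorem 1.** *With probability at least $1-2\delta$, Algorithm 2 returns a set with*
$$\mu_t-\mu(S_s)\le q^s\big(\mu_t-\mu(S_0)\big)+\eta(\mu_t+\gamma).$$

*Proof.* Assume $s\ge1$, as the case $s=0$ is trivial. Let $x_j=\mu(v_j|S_{j-1})\ge0$ and $y_j=\mu_t-\mu(S_j)$. Let $W_j$ be the weights after round $j$, with $W_0\equiv1$. Put
$$Z_0=n,\qquad Z_j=\sum_{v\in U\setminus S_{j-1}}W_j(v).$$
Write $\mathbb E_{j-1}$ for expectation conditional on the first $j-1$ rounds.

*Upper bound on the weights.* Given the past, the samples of round $j$ are independent. By Lemma 1,
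$$\mathbb E_{j-1}W_j(v)=W_{j-1}(v)\big(1+\eta a_j\mu(v|S_{j-1})\big)^\theta\le W_{j-1}(v)\,e^{\eta\theta a_j\mu(v|S_{j-1})}.$$
Step (b) draws $v$ with probability $W_j(v)/Z_j$. Averaging first over this draw and then over the samples gives
$$\mathbb E_{j-1}\big[Z_je^{-\eta\theta a_jx_j}\big]=\sum_{v\in U\setminus S_{j-1}}e^{-\eta\theta a_j\mu(v|S_{j-1})}\,\mathbb E_{j-1}W_j(v)\le\sum_{v\in U\setminus S_{j-1}}W_{j-1}(v)\le Z_{j-1}.$$
Thus $Z_j\exp(-\eta\theta\sum_{i\le j}a_ix_i)$ is a nonnegative supermartingale that starts at $n$. By Ville's maximal inequality, it stays below $n/\delta=e^L$ with probability at least $1-\delta$.

The weight of a node stops changing once the node is a seed. Hence $W_s(v)\le\max_{0\le j\le s}Z_j$ for every $v\in U$. Since all $x_j\ge0$, on the event above we have
$$\ln W_s(v)\le L+\eta\theta\sum_{j=1}^sa_jx_j\qquad\text{for all }v\in U. \tag{3}$$

*Lower bound on the weights.* Fix $v\in U$. One sample in round $j$ multiplies $1/W(v)$ by a factor with conditional mean
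$$1-\frac{\eta a_j}{1+\eta a_j}\,\mu(v|S_{j-1})\le e^{-(1-\eta)\eta a_j\mu(v|S_{j-1})},$$
where we used $a_j\le1$. Consequently $\exp\big((1-\eta)\eta\theta\sum_ja_j\mu(v|S_{j-1})\big)/W_s(v)$ has expectation at most $1$. By Markov's inequality and a union bound over $v$, with probability at least $1-\delta$,
$$\ln W_s(v)\ge(1-\eta)\eta\theta\sum_{j=1}^sa_j\mu(v|S_{j-1})-L\qquad\text{for all }v\in U. \tag{4}$$

*Combining the bounds.* Let $O$ be a set of $t$ nodes with $\mu(O)=\mu_t$. Monotonicity and submodularity give $\sum_{v\in O}\mu(v|S_{j-1})\ge y_{j-1}$. Average (3) and (4) over $v\in O$ to obtain
$$\sum_ja_jx_j\ge(1-\eta)\sum_j\frac{a_jy_{j-1}}t-\frac{2L}{\eta\theta}\ge\sum_j\frac{a_jy_{j-1}}t-\eta\mu_t-\eta\gamma .$$
The second inequality uses $y_{j-1}\le\mu_t$, $0\le a_j\le1$, $s\le t$ and the choice of $\theta$.

Finally, $x_j-y_{j-1}/t=qy_{j-1}-y_j$, so the sum telescopes:
$$q^sy_0-y_s=\sum_jq^{s-j}(qy_{j-1}-y_j)\ge-\eta(\mu_t+\gamma).\qquad∎$$

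**Time and space.**

**Lemma 3.** *Algorithm 2 has expected work $O(s\theta\rho(S_0)+1+s\log n/n)$ and uses $O(m+n)$ space.*

*Proof.* Every $S_j$ contains $S_0$, so Lemma 1 bounds the expected work of all samples by $O(s\theta\rho(S_0))$. It remains to implement a weight update in amortized $O(1)$ time and a draw in expected $O(\log n)$ time, after $O(n)$ initialization.

Store $\log_2W(v)$, and place each unselected node in the bucket with index $\lfloor\log_2W(v)\rfloor$. Buckets are resizable arrays, and the nonempty ones form a sorted doubly linked list. An update at most doubles a weight, so it raises the index by at most one. Updates and deletions thus take amortized constant time, and the structure uses $O(n)$ space.

For a draw, let $h$ be the largest index. Call a bucket *heavy* if its index is at least $h-\lceil\log_2n\rceil$, and *light* otherwise. Give each node in a heavy bucket $i$ a ticket of mass $2^{i+1}$. Give every node of $U$ a spare ticket of mass $2^h/n$, which exceeds every weight in a light bucket.

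Using the bucket sizes, draw a ticket in proportion to its mass in $O(\log n)$ time. Reject a spare ticket whose node is not in a light bucket. Accept any other ticket with probability equal to the weight of its node divided by its mass. An accepted node has the required distribution. The total mass is at most $2Z_j+2^h\le3Z_j$, so the expected number of trials is at most three. ∎

### C. Parameter Estimation

**Testing a threshold.** Algorithm 3 either finds a small set of value at least $\gamma$ or certifies that $\mu_t=O(\gamma)$. It requires $t\ge1$, $2t-1\le k$ and $0<\gamma\le108$.

> **Algorithm 3: Probe$(t,\gamma)$**
> 1. Form $Q$ from $t-1$ independent draws from $\pi$. Let $S=\text{Select}(Q,t,t,\gamma,1/8)$.
> 2. Call Sample$(S)$ a total of $\theta'=\lceil3L/\gamma\rceil$ times.
> 3. If the average of the bits $\chi$ is at least $2\gamma$, *accept* and return $S$. Otherwise *reject*.

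Note that $|S|\le2t-1$. Call a probe *correct* if it accepts with $\mu(S)\ge\gamma$, or rejects with $\mu_t\le9\gamma$.

**Lemma 4.** *A probe is correct with probability at least $1-3\delta$. Its expected work is $O(1+L\mu_t/\gamma)$.*

*Proof.* By Theorem 1, with probability at least $1-2\delta$,
$$\mu(S)\ge(1-1/e-1/8)\mu_t-\gamma/8\ge\mu_t/2-\gamma/8 .$$
Condition on $S$ and apply the Chernoff bounds. If $\mu(S)<\gamma$, the probe accepts with probability at most $e^{-\gamma\theta'/3}\le\delta$. If $\mu(S)\ge4\gamma$, it rejects with probability at most $e^{-\gamma\theta'/2}\le\delta$. Outside these failure events, acceptance implies $\mu(S)\ge\gamma$, and rejection implies $\mu_t\le2(4+1/8)\gamma\le9\gamma$.

The probe draws $O(tL/\gamma)$ samples, all at supersets of $Q$. By Lemmas 1 and 2, their expected work is $O(L\mu_t/\gamma)$. A draw from $\pi$ takes $O(\log n)$ time by binary search on precomputed prefix sums. By Lemma 3, the remaining work is then $O(1+t\log n/n)$. This is $O(1+L\mu_t)$ by (2), and $\gamma\le108$. ∎

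**Estimation of the lower bound.**

> **Algorithm 4: Estimate**
> 1. Set $\gamma=1$.
> 2. While $\gamma>k/n$ and Probe$(\lceil k/2\rceil,\gamma)$ rejects, halve $\gamma$.
> 3. Return $\gamma$.

**Lemma 5.** *Algorithm 4 makes at most $\lceil\log_2n\rceil$ probes, has expected work $O(L)$, and returns $\gamma\in(k/(2n),1]$. If all its probes are correct, then*
$$\gamma\le\mu_k\le36\gamma. \tag{5}$$

*Proof.* The number of probes and the range of $\gamma$ follow from the loop condition.

Suppose all probes are correct. At termination, either $\gamma\le k/n\le\mu_k$, or some set of at most $k$ nodes has value at least $\gamma$. This gives the lower bound in (5). If $\gamma=1$, the upper bound is trivial. Otherwise the probe at $2\gamma$ rejected, so $\mu_k\le2\mu_{\lceil k/2\rceil}\le36\gamma$.

By Lemma 4 and a geometric sum, the probes with threshold at least $\mu_k/36$ have total expected work $O(\log n+L)$. A probe with a smaller threshold is run only if the preceding probe was incorrect, which has probability at most $3\delta$. All thresholds exceed $1/n$, so these probes contribute $O(\delta nL)=O(L)$. ∎

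### D. Parameter Refinement

The final selection draws $O(kL/(\epsilon^2\gamma))$ samples, so we want each to have expected work $O(\gamma/k)$. By Lemma 2, it suffices to use $t-1$ sentinels with $\mu_t/t=O(\gamma/k)$. The choice $t=k$ has this property, but it uses almost the whole budget.

We therefore decrease $t$ as long as the property persists. If it is about to fail, a probe finds $O(t)$ seeds whose influence pays both for themselves and for the sentinels. Put $\alpha=36\gamma/k$.

> **Algorithm 5: Refine$(\gamma)$**
> 1. Set $t=k$.
> 2. While $t-1>\epsilon k/3$: replace $t$ by $\lceil t/3\rceil$, and return $(S,t)$ if Probe$(t,3t\alpha)$ accepts with the set $S$.
> 3. Return $(\emptyset,t)$.

**Proposition 1.** *Algorithm 5 makes at most $\min\{k,\,1+\log_3(3/\epsilon)\}$ probes, and its output satisfies $|S|+t-1\le k$. Suppose that (5) holds.*

*(i) Whenever a probe is started or the algorithm returns, $\mu_t\le81t\alpha$, provided that all earlier probes were correct.*

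*(ii) If all probes are correct, then*
$$\mu(S)\ge\Big(\frac{|S|+t-1}{k}-\frac\epsilon3\Big)\mu_k .$$

*Proof.* Consider an iteration that replaces $t$ by $t'=\lceil t/3\rceil$. We have $t\ge2$ and $t'-1\le(t-1)/3$, which bounds the number of probes. Also $2t'-1\le3t'-2\le t\le k$ and $3t'\alpha\le108$, so the probe is admissible. If it accepts, then $|S|+t'-1\le3t'-2\le k$. The size bound is immediate at Line 3.

For (i), observe that $\mu_t\le27t\alpha$ whenever the loop condition is tested. Initially this follows from (5), and later it follows from a correct rejection. Inside an iteration, therefore, $\mu_{t'}\le\mu_t\le27t\alpha\le81t'\alpha$.

For (ii), an accepted set has $\mu(S)\ge3t\alpha\ge3t\mu_k/k$ and $|S|+t-1\le3t$. At Line 3, we have $S=\emptyset$ and $t-1\le\epsilon k/3$, so the right side is at most zero. ∎

### E. SCIM as a whole

> **Algorithm 6: SCIM$(G,S_A,k,\ell,\epsilon)$**
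> 1. Let $\gamma=\text{Estimate}$ and $(S,t)=\text{Refine}(\gamma)$.
> 2. Form $Q$ from $t-1$ fresh independent draws from $\pi$. Set $S_0=S\cup Q$.
> 3. Return $S_B=\text{Select}(S_0,k,k-|S_0|,\gamma,\epsilon/3)$.

**Theorem 2 (SCIM).** *For every GCIC model, SCIM returns a set $S_B\subseteq V\setminus S_A$ of $k$ nodes such that, with probability at least $1-n^{-\ell}$,*
$$\sigma(S_B|S_A)\ge\big(1-(1-1/k)^k-\epsilon\big)OPT\ge(1-1/e-\epsilon)\,OPT .$$
*It makes $O(\ell n\log n\,\log(2+\bar m/n)/\epsilon^2)$ score evaluations in expectation. Apart from these calls, it uses $O(m+\ell(\bar m+n)\log n/\epsilon^2)$ expected time and $O(m+n)$ space.*

*Proof.* There are at most $2n$ probes. By Lemma 4 and Theorem 1, the probability that some probe is incorrect or that the last selection fails is at most $6n\delta+2\delta\le n^{-\ell}$.

*Approximation.* Suppose that none of these failures occurs. Let $h=|S_0|\le|S|+t-1$ and $q=1-1/k$. Proposition 1(ii) and Bernoulli's inequality give
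$$\mu_k-\mu(S_0)\le(1-h/k+\epsilon/3)\mu_k\le(q^h+\epsilon/3)\mu_k .$$
By Theorem 1 and $\gamma\le\mu_k$,
$$\mu_k-\mu(S_B)\le q^{k-h}(q^h+\epsilon/3)\mu_k+\tfrac{2\epsilon}3\mu_k\le(q^k+\epsilon)\mu_k .$$

*Work.* Estimation has expected work $O(L)$ by Lemma 5. For the later steps, let $\kappa=\mu_t/(t\alpha)$ at the current value of $t$.

Conditional on the past, a refinement probe has expected work $O(1+L\kappa)$ by Lemma 4. Conditional on Line 1, Lemmas 2 and 3 bound the expected work of Lines 2 and 3 by
$$O\Big(\frac{kL}{\epsilon^2\gamma}\cdot\frac{\mu_t}t+L\Big)=O(L\kappa/\epsilon^2+L).$$
Here we used that $Q$ is fresh and that $\rho(S_0)\le\rho(Q)$.

If all earlier probes were correct, then $\kappa\le81$ by Proposition 1(i). In every case, $\kappa\le1/\alpha\le n$, because $\gamma>k/(2n)$. An incorrect probe occurs with probability at most $n^{-\ell}\le1/n$. So each of these steps contributes $O(1)$ in expectation in place of $\kappa$.

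There are $O(\log(2/\epsilon))$ refinement probes, and the total expected work is $O(L/\epsilon^2)$. The definition of work, together with the $O(m+n)$ preprocessing, gives the two stated bounds.

*Space.* At any moment we store the graph, its sampling tables, one RAPG instance, one weight structure and a constant number of node sets. ∎

**Remark.** Suppose that $f_R(S)$ and the vector of all gains $f_R(v|S)$, for one set $S$ of at most $k$ nodes, can be computed in time $O(c_0(1+|E_R|))$, where $c_0\ge1$. Using this routine in Line 3 of Algorithm 1 gives total expected time $O(m+c_0\ell(\bar m+n)\log n/\epsilon^2)$. The factor $c_0$ pays for computing the vector once, whereas the factor $c$ of [1] pays for maintaining it through $k$ steps.

## V. Specific Propagation Models under GCIC

Call a model *directly samplable* if the following can be done in $O(|V_R|+|E_R|)$ time. Given $R$ and a set $S$ disjoint from $I_R$, draw a bit $\chi$ and a set $P\subseteq (V_R\cap U)\setminus S$ with
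$$\mathbb E\chi=f_R(S),\qquad\Pr[v\in P]=f_R(v|S)\quad\text{for all }v\in U .$$
Such a routine can replace Line 3 of Algorithm 1. Lemma 1, and hence Theorem 2, then holds with no score evaluations.

One way to obtain such a routine is through a *winning set*. This is a random set $Y\subseteq F_R$, drawn in linear time without reference to $S$, such that
$$f_R(S)=\Pr[S\cap Y\ne\emptyset]\qquad\text{whenever }S\cap I_R=\emptyset .$$
By (1), it follows that $f_R(S)=\Pr[S\cap(I_R\cup Y)\neq\emptyset]$ for every $S\subseteq U$. So we may return $(1,\emptyset)$ if $S$ meets $Y$, and $(0,I_R\cup Y)$ otherwise.

When $D\in\{0,\infty\}$, the frontier is empty and $Y=\emptyset$ is a winning set. Below we assume $0<D<\infty$ and $S\cap I_R=\emptyset$.

### A. Campaign-Oblivious Independent Cascade Model

With the convention of [1], source $B$ wins every tie. The score is $1$ if $S$ meets $F_R$ and $0$ otherwise. Thus $Y=F_R$ is a winning set.

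### B. Distance-based Model

The root follows a uniformly random nearest seed, so
$$f_R(S)=\frac{|S\cap F_R|}{|S\cap F_R|+|S_A\cap V_R|}.$$
Order the nodes of level $D$ uniformly at random, and let $Y$ consist of those that precede the first node of $S_A$. Then $S$ meets $Y$ exactly when the first node of $S\cup S_A$ in this order belongs to $S$. That event has probability $f_R(S)$, so $Y$ is a winning set.

### C. Wave Propagation Model

Let $\tau(u)=d_g(S_A\cup S,u)$. If $0<\tau(u)<\infty$, let $N_u$ be the set of nodes $v$ with an active edge $vu$ and $\tau(v)=\tau(u)-1$. In this model, the probability that $u$ adopts $B$ is the average of the corresponding probabilities over $N_u$. Equivalently, consider the walk that starts at $r$ and moves from $u$ to a uniform node of $N_u$ until it reaches a seed. Then $f_R(S)$ is the probability that this walk ends in $S$.

The sets $N_u$ depend on $S$. Nevertheless, one search simulates the walk for every $S$.

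**Lemma 6.** *Run a depth-first search from $r$ against the edges of $R$. At each newly visited node, order its in-neighbors uniformly and independently at random. Stop at the first node of $S_A$. The set $Y$ of visited frontier nodes is a winning set.*

*Proof.* The search takes linear time. Fix $S$ disjoint from $I_R$. All seeds in $V_R$, of either source, have level $D$. Call a node of $R$ *fed* if it is reachable in $R$ from a seed. The root is fed, and the fed nodes of level $D$ are exactly the seeds in $V_R$.

A node $u$ of level $i\le D$ has $\tau(u)\ge D-i$, since no seed is closer than $D$ to $r$. Equality holds exactly when $u$ lies on a path of length $D$ from a seed to $r$, that is, when $u$ is fed.

Let $u$ be fed and of level $i<D$. A node $v\in N_u$ has $\tau(v)=D-i-1$ and level at most $i+1$. By the preceding paragraph, its level is exactly $i+1$ and it is fed. Conversely, every fed in-neighbor of $u$ in $R$ lies in $N_u$. So $N_u$ is the set of fed in-neighbors of $u$ in $R$.

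Suppose that the search has just entered $u$, and that all fed nodes visited so far are on its stack. This holds at the root. Every in-neighbor of an unfed node is unfed. Hence a recursive call from $u$ to an unfed node visits only unfed nodes and returns.

No node of $N_u$ has been visited yet, since the stack contains only levels up to $i$. The next fed node visited is therefore the first member of $N_u$ in the fresh random order at $u$. It is uniform in $N_u$, conditional on the past, and the supposition holds again.

By induction, the first seed visited is distributed as the endpoint of the walk. It belongs to $S$ exactly when $S\cap Y\ne\emptyset$. ∎

**Example.** Take root $0$, edges $1\to0$, $2\to0$, $3\to1$, $4\to1$, $4\to2$, $5\to2$, and $S_A=\{3\}$. The set $Y$ equals $\{4,5\}$, $\{4\}$ or $\emptyset$ with probabilities $1/2$, $1/4$ and $1/4$. This gives $f_R(\{4\})=f_R(\{4,5\})=3/4$ and $f_R(\{5\})=1/2$, the scores in the example of [1].

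### D. A Model without Winning Sets

Give each node a strength $\beta_v\in[0,1]$. In the *capped-strength model*, source $B$ wins a tie with probability equal to the total strength of its nearest seeds, capped at $1$. Thus
$$f_R(S)=\min\Big\{1,\ |S\cap I_R|+\sum_{v\in S\cap F_R}\beta_v\Big\}. \tag{6}$$
This function is monotone and submodular, so it defines a GCIC model.

Suppose that three frontier nodes have strength $1/2$. A winning set would contain each with probability $1/2$ and would meet each pair with probability $1$. This would give three almost surely disjoint events of probability $1/2$, which is impossible. So this score cannot be represented by random RR sets.

The model is still directly samplable when the strengths are known. One pass over $R$ computes $f_R(S)$. Each gain then takes constant time, and we compare it with $\lambda$ as in Algorithm 1.

Combining Sections V-A to V-D with Theorem 2 proves the following.

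**Theorem 3.** *Under the Campaign-Oblivious, Distance-based, Wave propagation and capped-strength models, SCIM achieves the approximation guarantee of Theorem 2 in total expected time*
$$O\big(m+\ell(\bar m+n)\log n/\epsilon^2\big)\subseteq O\big(\ell(m+n)\log n/\epsilon^2\big)$$
*and total space $O(m+n)$.*

For the weighted cascade probabilities used in the experiments of [1], we have $\bar m\le n$, and the time is $O(m+\ell n\log n/\epsilon^2)$.

## VI. Comparison with Earlier Algorithms and a Lower Bound

The table gives expected time bounds in units of $(m+n)\log n/\epsilon^2$.

| Model | TCIM [1] | SCIM |
|---|---|---|
| Campaign-Oblivious | $O(k+\ell)$ | $O(\ell)$ |
| Distance-based | $O(k(k+\ell))$ | $O(\ell)$ |
| Wave propagation | $O(kn(k+\ell))$ | $O(\ell)$ |

When $S_A=\emptyset$, the problem is single source influence maximization. Zhang's bound [9] is then $O(\ell(m+n)\log n/\epsilon^3)$ in its simplified form. SCIM saves a factor $1/\epsilon$ over this form and replaces the stored RR sets by $O(m+n)$ space. His refined logarithmic factor, quoted in Section II, can be smaller than ours when $k$ is close to $n$ or $\ell$ is large.

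For a rule given only as a black box, the evaluations in Theorem 2 cannot be avoided.

**Theorem 4.** *Let $k\ge1$ and $d\ge160$. There is a graph with $n=k(3d+3)$ nodes and $m=O(n)$ edges, a set $S_A$, and a family of GCIC models with the following property. Suppose an algorithm accesses the model only through score evaluations, and returns a $0.6$-approximation with probability at least $1/2$ for every model in the family. Then it makes $\Omega(n)$ evaluations in expectation on some model in the family.*

*Proof.* Take $k$ disjoint gadgets. Each has one seed of $A$, $d$ candidates, and two hubs with $d$ private leaves each. The seed of $A$ and all candidates point to both hubs, and each hub points to its leaves. All edge probabilities are $1$. Use rule (6). In each gadget, one *hidden* candidate, chosen uniformly and independently, has strength $1$. All other strengths are $1/2$.

A hidden candidate alone has influence $2d+3$, and any other single node has influence at most $d+2$. Thus $OPT\ge k(2d+3)$. By subadditivity, a solution containing $j$ hidden candidates has influence at most $k(d+2)+j(d+1)$. A $0.6$-approximation therefore needs
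$$j\ge\frac{k(d-1)}{5(d+1)}\ge\frac k{10}.$$
So the output contains at least $k/20$ hidden candidates in expectation.

The value $f_R(X)$ depends on the hidden choices only if $X\cap I_R=\emptyset$ and $|X\cap F_R|=1$. In that case it tests whether one candidate is hidden. Count each output candidate as one more test, ignore repeated tests, and let $T$ be the number of tests.

Each of the first $\lfloor d/2\rfloor$ tests in a gadget finds the hidden candidate with conditional probability at most $2/d$. At most $2T/d$ gadgets receive further tests. Hence the expected number of hidden candidates found is at most $4\,\mathbb ET/d$, which gives $\mathbb ET\ge kd/80$. The expected number of evaluations is at least $kd/80-k\ge kd/160=\Omega(n)$. ∎

**Remark.** Under the Wave propagation model, computing gains exactly, as TCIM does, is an obstacle in itself. Take two lists of $\nu$ Boolean vectors of dimension $\log^2\nu$, with one node for each vector and each coordinate. Point each vector of the first list to its nonzero coordinates. Point each coordinate to the vectors of the second list that are nonzero there, and point all vectors of the second list to $r$. Add a separate path of length three from a seed of $A$ to $r$, and make all edges active.

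A vector $a$ of the first list then has score $z_a/(z_a+1)$, where $z_a$ counts the vectors of the second list that are not orthogonal to $a$. The singleton scores therefore decide whether an orthogonal pair exists. Computing them in time $O(|E_R|^{2-\zeta})$, for a constant $\zeta>0$, would solve Orthogonal Vectors in truly subquadratic time and refute the Strong Exponential Time Hypothesis [25]. Lemma 6 avoids this obstacle because SCIM needs only unbiased estimates.

## VII. Conclusion

We gave an algorithm for competitive influence maximization that reads each reverse sample once. It keeps the approximation guarantee of TCIM, runs in linear space, and has no factor $k$ in its running time. For the three standard models, the factor $c$ disappears as well. For an arbitrary GCIC model, the remaining model-dependent cost is $\tilde O(\ell n/\epsilon^2)$ score evaluations, and $\Omega(n)$ are necessary. Our lower bound does not determine the best dependence on $\epsilon$. We have not optimized the constants or evaluated the algorithm experimentally.

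## References

[1] Y. Lin and J. C. S. Lui. Algorithmic design for competitive influence maximization problems. arXiv:1410.8664, 2014.

[2] Y. Lin and J. C. S. Lui. Analyzing competitive influence maximization problems with partial information: An approximation algorithmic framework. *Performance Evaluation*, 2015.

[3] D. Kempe, J. Kleinberg, and É. Tardos. Maximizing the spread of influence through a social network. *KDD*, 2003.

[4] C. Borgs, M. Brautbar, J. Chayes, and B. Lucier. Maximizing social influence in nearly optimal time. *SODA*, 2014. Revised version: arXiv:1212.0884.

[5] Y. Tang, X. Xiao, and Y. Shi. Influence maximization: Near-optimal time complexity meets practical efficiency. *SIGMOD*, 2014.

[6] Y. Tang, Y. Shi, and X. Xiao. Influence maximization in near-linear time: A martingale approach. *SIGMOD*, 2015.

[7] Q. Guo, S. Wang, Z. Wei, and M. Chen. Influence maximization revisited: Efficient reverse reachable set generation with bound tightened. *SIGMOD*, 2020.

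[8] S. Seddighin. Maximizing social influence in almost linear time. arXiv:2609.36236, 2026.

[9] Z. Zhang. Budget-independent influence maximization in nearly linear time. arXiv:2609.23604, 2026.

[10] F. Spaeh, T. Haris, A. Ene, and H. L. Nguyen. Efficient algorithms for influence maximization in general models and observed cascades. arXiv:2606.22241, 2026.

[11] T. Carnes, C. Nagarajan, S. M. Wild, and A. van Zuylen. Maximizing influence in a competitive social network: A follower's perspective. *ICEC*, 2007.

[12] S. Bharathi, D. Kempe, and M. Salek. Competitive influence maximization in social networks. *WINE*, 2007.

[13] C. Budak, D. Agrawal, and A. El Abbadi. Limiting the spread of misinformation in social networks. *WWW*, 2011.

[14] W. Chen, L. V. S. Lakshmanan, and C. Castillo. *Information and Influence Propagation in Social Networks*. Morgan & Claypool, 2013.

[15] W. Lu, W. Chen, and L. V. S. Lakshmanan. From competition to complementarity: Comparative influence diffusion and maximization. *PVLDB*, 2015.

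[16] Y. Freund and R. E. Schapire. A decision-theoretic generalization of on-line learning and an application to boosting. *JCSS*, 1997.

[17] M. Streeter and D. Golovin. An online algorithm for maximizing submodular functions. *NIPS*, 2008.

[18] A. Gupta, K. Ligett, F. McSherry, A. Roth, and K. Talwar. Differentially private combinatorial optimization. *SODA*, 2010.

[19] Y. Filmus and J. Ward. Monotone submodular maximization over a matroid via non-oblivious local search. *SIAM J. Comput.*, 2014.

[20] N. Harvey, C. Liaw, and T. Soma. Improved algorithms for online submodular maximization via first-order regret bounds. *NeurIPS*, 2020.

[21] M. Karimi, M. Lucic, H. Hassani, and A. Krause. Stochastic submodular maximization: The case of coverage functions. *NIPS*, 2017.

[22] Q. Zhang, Z. Deng, Z. Chen, H. Hu, and Y. Yang. Stochastic continuous submodular maximization: Boosting via non-oblivious function. *ICML*, 2022.

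[23] T. Zhang. Information-theoretic upper and lower bounds for statistical estimation. *IEEE Trans. Inf. Theory*, 2006.

[24] K. Bringmann and K. Panagiotou. Efficient sampling methods for discrete distributions. *Algorithmica*, 2017.

[25] R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoretical Computer Science*, 2005.
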